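\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\renewcommand{\thelema}{A\arabic{lema}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Haus}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\runin}[1]{\medskip\noindent\textit{#1}\par\nopagebreak\smallskip}
\newcommand{\proofof}[1]{\bigskip\noindent\textbf{#1}\par\nopagebreak\smallskip}

\begin{document}

\title{\bf On small balls and nearest neighbours in the visual distance:
a peak-counting law}
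\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hausdorff distance $\Haus$ between hypographs has been proposed as a visual
distance for spectra and other spiky functional data. We find the logarithmic
asymptotics of its small ball probabilities for signals observed in rough
Gaussian noise, in any number of variables. If the noise has H\"older index
$\alpha$, the ball of radius $\eps$ around a typical curve costs a factor
$\eps^{1-\alpha}$ for each peak that dominates its $2\eps$-neighbourhood, and
nothing else contributes to first order. For Brownian noise the ball has mass
$\exp\{-(1+o(1))\log(1/\eps)/(4\pi\eps)\}$, whatever the noise level. The nearest
of $n$ training curves then lies at distance asymptotic to
$\log\log n/(4\pi\log n)$, and no set of $n$ prototypes does better. We deduce
the exact pointwise minimax risk for $\Haus$-H\"older regression functions, which
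the $k$-NN estimate attains. We also show that some regularity of the regression
function is needed: in the same models there are noiseless labels for which the
error of every $k$-NN classifier with $k/n\to0$ has a limit arbitrarily close to
one.
\end{abstract}

\noindent\textit{Key words}: Functional data analysis, Hausdorff metric, small
ball probabilities, quantization, supervised classification.

\section{Introduction: the mass of a visual ball}

Local methods for functional data average the responses of those training curves
that lie near a new curve $x$. Their performance is governed by the probability
$\mu(B(x,\eps))$ that a curve falls within distance $\eps$ of $x$. It determines
the distance to the nearest neighbours, the useful bandwidths and the rates of
convergence; see \citet{fv}. When the distance comes from a norm and $\mu$ is
Gaussian, these small ball probabilities have an extensive theory \citep{ls}.

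Norms are ill suited to curves with sharp peaks, since they either overreact to
a small lateral displacement of a peak or overlook the peak altogether. For this
reason \citet{ccf} proposed to compare spectra by the Hausdorff distance $\Haus$
between their hypographs. They established the topological properties of this
metric and obtained good experimental results with the corresponding $k$-NN
classifier. They proved its consistency for a dense set of distributions, and
they pointed out that the distance could not be combined with stochastic models
until probability measures on their space were better understood.

The difficulty is that $\Haus$-balls are not convex, and are not translates of
one another. Anderson's inequality, on which the normed theory rests, is
therefore unavailable. To our knowledge, even the order of $\log\mu(B(x,\eps))$
has not been determined for Brownian motion.

\subsection{The answer: counting peaks}

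We show that the mass of a visual ball can be read from the graph of its centre.
Say that $t$ is an \textit{$r$-peak} of $x$ if no point within distance $r$ of
$t$ is higher, and let $N_r(x)$ count these peaks. For data with Gaussian noise
of H\"older index $\alpha\in(0,1)$, our main result says, roughly, that
\begin{equation}\label{rough}
\mu\big(B(x,\eps)\big)\approx\big(\eps^{1-\alpha}\big)^{N_{2\eps}(x)}
\qquad\text{for $\mu$-almost every }x.
\end{equation}

The reason is as follows. Over a window of width $\eps$ a curve fluctuates by
about $\eps^\alpha$, far more than the vertical tolerance $\eps$. If $t$ is a
$2\eps$-peak of $x$, a curve in the ball must reach the height $x(t)-\eps$ near
$t$ without exceeding $x(t)+\eps$. This has probability about $\eps/\eps^\alpha$.
If instead $x$ has a higher point less than $2\eps$ away, then $t$ can be matched
by a spike placed halfway, with any height between the two. This costs only a
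constant factor.

Formula (\ref{rough}) yields exact constants for the nearest neighbour distance,
the optimal quantization error and the minimax risk. It also leads to the answer
to the consistency question. Because peaks are expensive, the neighbours of a
typical curve are not themselves typical, and a measurable label can detect this.

Section \ref{balls} presents the model and the peak-counting law. Section
\ref{class} gives the consequences for classification. Section \ref{examples}
treats some concrete models, including the one simulated by \citet{ccf}, and
Section \ref{conclu} discusses what remains open. All the theorems are proved in
the Appendix.

\section{Small balls for noisy upper semicontinuous functions}\label{balls}

Let $T=[0,1]^d$ and let $\cE$ be the set of bounded upper semicontinuous (USC)
real functions on $T$. For $x,y\in\cE$, let $\Haus(x,y)$ be the Euclidean
Hausdorff distance between the hypographs $\{(t,v):t\in T,\ v\le x(t)\}$ and
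$\{(t,v):t\in T,\ v\le y(t)\}$. For non-negative functions and $d=1$ this is the
distance of \citet{ccf}. By Blaschke's selection theorem the sets
$\{x:\sup|x|\le b\}$ are compact, so $\cE$ is $\sigma$-compact. We write
$B(x,\eps)$ for the closed ball.

A point $t\in T$ is an $r$-peak of $x$ if $x(s)\le x(t)$ for all $s\in T$ with
$|s-t|\le r$. We define $N_r(x)$ as the largest number of $r$-peaks at mutual
distances greater than $r$. It is non-increasing in $r$ and is $O(r^{-d})$. Two
$r$-peaks within distance $r$ have the same height, so in the absence of ties
$N_r(x)$ is just the number of $r$-peaks.

\subsection{The model}

The observation is
\begin{equation}\label{model}
X=S+G\quad\text{(additive model)}\qquad\text{or}\qquad
X=S+|G|\quad\text{(folded model)}.
\end{equation}
The signal $S$ is a random element of $\cE$. The noise $G$ is a continuous
centred Gaussian field on $T$, independent of $S$, with Cameron--Martin
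(reproducing kernel) space $\cH$. Let $\mu$ be the law of $X$ and put
$$\phi(x,\eps)=-\log\mu\big(B(x,\eps)\big).$$
Fix $\alpha\in(0,1)$. Our first assumption says that the noise is at least as
rough as a fractional Brownian field of index $\alpha$. The second says that the
data are not much rougher.

\begin{itemize}
\item[(A1)] Every $g\in C_c^\infty((0,1)^d)$ belongs to $\cH$, and
$\|g\|_\cH^2\le C\int(1+|\xi|^2)^{\alpha+d/2}|\hat g(\xi)|^2\,d\xi$.
\item[(A2)] Almost surely, for almost every $t$,
$\sup_{|s-t|\le r}|X(s)-X(t)|=o\big(r^\alpha\log^{1/4}(1/r)\big)$.
\end{itemize}

To obtain deterministic constants we use the fractional Brownian field $W$ on
$\R^d$. This is the continuous centred Gaussian field with $W(0)=0$ and
$\EE(W(s)-W(t))^2=|s-t|^{2\alpha}$.

\begin{itemize}
\item[(A3)] On the probability space of $X$, possibly enlarged, there are such a
field $W$ and a measurable random function $\sigma$ such that, almost surely, for
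almost every $t$, we have $\sigma(t)\ne0$ and
$$X(s)-X(t)=\sigma(t)\big(W(s)-W(t)\big)+o(|s-t|^\alpha)\qquad\text{as }s\to t.$$
\end{itemize}

By the law of the iterated logarithm at a fixed point and Fubini's theorem, (A3)
implies (A2). No stationarity or Markov property is assumed. The signal may have
infinitely many jumps and spikes of zero width; see Section \ref{examples}.

\subsection{Some related literature}

The Hausdorff distance between graphs is classical in approximation theory. The
metric entropy of bounded sets of functions in that distance has order
$\eps^{-d}\log(1/\eps)$; see \citet{ps} and \citet{sen}. This is a worst-case
statement, in which no probability measure is involved. The hypograph distance
was used in density estimation by \citet{cf}.

Balls with a random centre, and their link with nearest neighbours, were studied
for Gaussian measures on Banach spaces by \citet{dl}. For Brownian motion and the
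supremum norm they proved that $\phi(X,\eps)\sim K\eps^{-2}$, with a constant
$K\in[\pi^2/4,\pi^2]$ obtained by subadditivity. \citet{ds} proved that the
corresponding optimal quantization error is asymptotic to $K'(\log n)^{-1/2}$ for
some $K'\in[\pi/\sqrt8,\pi]$; see \citet{hy} for rates for It\^o processes.
Explicit quantization constants are available for Hilbert norms \citep{lp}. From
this literature we borrow the idea of moving mass into a ball by a
Cameron--Martin shift. The choice of the set to be moved, and of the shift, is
particular to $\Haus$.

The $r$-peaks of Brownian motion were studied by \citet{leu} and \citet{pt}. They
form a renewal process with mean spacing $\pi r$
\citep[equation (1.14)]{pt}. This is the source of the number $\pi$ below.

\subsection{The peak-counting law}

\begin{thm}\label{main}
Assume (A1) and (A2). Almost surely, for every $\theta\in(0,1)$, as $\eps\to0$,
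$$N_{(2+\theta)\eps}(X)-o(\eps^{-d})\ \le\
\frac{\phi(X,\eps)}{(1-\alpha)\log(1/\eps)}\ \le\
N_{(2-\theta)\eps}(X)+o(\eps^{-d}).$$
The first inequality holds in fact uniformly over all centres $x\in\cE$.
\end{thm}

Let $\lambda=\lambda(\alpha,d)$ be the mean number of $1$-peaks of $W$ per unit
volume of $\R^d$. We shall see that $0<\lambda<\infty$. Put
\begin{equation}\label{const}
\kappa=\frac{(1-\alpha)\lambda}{2^d},\qquad
r_n=\Big(\frac{\kappa}{d}\,\frac{\log\log n}{\log n}\Big)^{1/d}.
\end{equation}
In the Brownian case, $d=1$ and $\alpha=1/2$, we have $\lambda=1/\pi$, and hence
$$\kappa=\frac1{4\pi},\qquad r_n=\frac{\log\log n}{4\pi\log n}.$$
Let $X_1,X_2,\dots$ be independent copies of $X$, and let $R_{n,k}(x)$ be the
distance from $x$ to its $k$-th nearest neighbour among $X_1,\dots,X_n$.

\begin{thm}\label{exact}
Assume (A1) and (A3).

(a) Almost surely, $\eps^dN_\eps(X)\to\lambda$ and
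$\phi(X,\eps)\sim\kappa\,\eps^{-d}\log(1/\eps)$.

(b) If $\log k_n=o(\log n)$, then for $\mu$-almost every $x$ we have
$R_{n,k_n}(x)/r_n\to1$ almost surely.

(c) For every $c<1$,
$$\sup_{f_1,\dots,f_n\in\cE}\PP\Big(\min_i\Haus(X,f_i)\le cr_n\Big)\to0.$$
If $q>0$ and $\EE\sup|X|^{2q}<\infty$, the optimal quantization error satisfies
$$\inf_{f_1,\dots,f_n\in\cE}\Big(\EE\min_i\Haus(X,f_i)^q\Big)^{1/q}\sim r_n.$$
\end{thm}

Three features of this result deserve comment.

\begin{itemize}
\item[(i)] The order of $r_n$ does not depend on the roughness. In the supremum
norm the corresponding order for fractional Brownian motion is
$(\log n)^{-\alpha}$, which deteriorates as the curves become more wiggly. In the
visual distance, $\alpha$ affects only the constant.
\item[(ii)] The constant depends neither on the signal nor on the noise level
$\sigma$. In particular, it is unchanged by a rescaling of the vertical axis,
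although $\Haus$ itself depends on that choice of units.
\item[(iii)] Parts (b) and (c) have the same constant. An ordinary random sample
is, to first order, an optimal library of prototypes.
\end{itemize}

In a normed space the heaviest Gaussian ball is the one centred at the mean. For
$\Haus$ this is far from true. Every point of a flat function is a peak, and the
problem becomes one of sphere covering. Let $\mathcal N(\eps)$ be the least
number of Euclidean balls of radius $\eps$ that cover $T$, and let
$\Theta_d=\lim_{\eps\to0}\eps^d\mathcal N(\eps)$. Thus $\Theta_1=1/2$, and
$\Theta_2=2/(3\sqrt3)$ by \citet{ker}.

\begin{prop}\label{centred}
Let $X=G$ satisfy (A1) and $\EE(G(s)-G(t))^2\le C|s-t|^{2\alpha}$, and suppose
that $\cH$ contains the constants. Then
$\phi(0,\eps)\sim(1-\alpha)\,\Theta_d\,\eps^{-d}\log(1/\eps)$.
\end{prop}

For the stationary Ornstein--Uhlenbeck process this gives
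$\mu(B(0,\eps))=\mu(B(X,\eps))^{\pi+o(1)}$ almost surely.

\section{Consequences for supervised classification}\label{class}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed,
with $Y\in\{0,1\}$, and let $\eta(x)=\PP(Y=1\mid X=x)$. The $k$-NN estimate
$\eta_{n,k}(x)$ is the mean label of the $k$ training curves closest to $x$ in
the distance $\Haus$, with distance ties broken uniformly at random. The $k$-NN
classifier $g_n$ predicts $1$ when $\eta_{n,k}(x)>1/2$.

\runin{Regular labels: the exact minimax risk}

For $b>0$ and $\beta\in(0,1]$, let $\mathcal L(b,\beta)$ be the class of functions
$\eta:\cE\to[0,1]$ with $|\eta(x)-\eta(y)|\le b\,\Haus(x,y)^\beta$. Pointwise
minimax rates are known to be governed by small ball probabilities; see, for
example, \citet{mas}. Theorem \ref{exact} gives the constant as well.

\begin{thm}\label{minimax}
Assume (A1) and (A3). For $\mu$-almost every $x$ and all $b,\beta$,
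$$\inf_{\hat\eta}\ \sup_{\eta\in\mathcal L(b,\beta)}
\EE\,|\hat\eta(x)-\eta(x)|\ \sim\ b\,r_n^\beta,$$
where the infimum is over all estimators, including those that know $\mu$. The
estimate $\eta_{n,k}$ attains this risk whenever $k\ge\log^2n$ and
$\log k=o(\log n)$.
\end{thm}

The single choice $k=\lceil\log^2n\rceil$ is therefore asymptotically minimax,
constant included, for all these models and classes at once.

\runin{Arbitrary labels: the Besicovitch condition fails}

\citet{cg} showed that the $k$-NN classifier is consistent when the averages of
$|\eta-\eta(x)|$ over small balls around $x$ tend to zero. (The convergence must
hold almost everywhere, and not only in probability; see \citealp{pes}.) This
Besicovitch condition holds for continuous $\eta$, and that is how \citet{ccf}
obtained their dense set of distributions. Counterexamples with specially
constructed measures are known. \citet{pre} built a Gaussian measure on Hilbert
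space that violates the density theorem, and \citet{pes} built a distribution
that defeats $k$-NN in every complete separable space that is not
$\sigma$-finite dimensional in the sense of Nagata. These results do not decide
what happens for the usual models of noisy spectra. The failure occurs for all
the models of Theorem \ref{exact}.

\begin{thm}\label{fail}
Assume (A1) and (A3), and let $\theta\in(0,1)$. There is a compact set
$A\subset\cE$ with $\mu(A)>1-\theta$ such that
\begin{equation}\label{dens}
\lim_{\eps\to0}\frac{\mu(A\cap B(x,\eps))}{\mu(B(x,\eps))}=0
\qquad\text{for $\mu$-almost every }x.
\end{equation}
For the label $Y=\mathbb I_A(X)$ the Bayes error is zero, but
$\PP(g_n(X)\ne Y)\to\mu(A)$ for every sequence $k=k_n$ with $k_n/n\to0$.
\end{thm}

The proof uses the exact constant of Theorem \ref{exact}. A neighbour of $x$ must
reproduce the heights of the $2\eps$-peaks of $x$. It is nevertheless free to
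rise higher nearby, and it does so for a positive fraction of them. To have the
usual number of peaks it would need additional ones, each at a cost
$\eps^{1-\alpha}$. The neighbours thus come from a small exceptional set, much
like the hubs observed in high-dimensional data by \citet{rni}.

\section{Some examples}\label{examples}

\runin{Spectra with Brownian noise}

Brownian motion, the Brownian bridge and the Ornstein--Uhlenbeck process satisfy
(A1) with $\alpha=1/2$. Each differs from a multiple of a Brownian motion by a
$C^1$ function. Hence (A3) holds whenever $S$ is differentiable almost
everywhere; in the folded model $\sigma(t)$ carries the sign of $G(t)$. This
covers every signal of bounded variation, such as a train of spikes with summable
heights. It also covers the curves simulated in \citet[Section 4]{ccf}, which are
the sum of a folded Brownian bridge and a randomly placed triangle. In all these
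cases $\kappa=1/(4\pi)$.

\runin{Fractional and Mat\'ern fields}

A smooth compactly supported $g$ with $g(0)=0$ lies in the Cameron--Martin space
of $W$, with squared norm $C\int|\xi|^{2\alpha+d}|\hat g|^2$. So $G=W$ satisfies
(A1). So does the Mat\'ern field, whose spectral density is
$(1+|\xi|^2)^{-\alpha-d/2}$. Adding to the latter an independent $C^1$ field with
stationary increments and spectral density
$|\xi|^{-2\alpha-d}-(1+|\xi|^2)^{-\alpha-d/2}$ produces the increments of a
multiple of $W$. Thus (A3) holds for both noises, with any almost everywhere
differentiable signal and in any dimension. The Mat\'ern field also satisfies the
hypotheses of Proposition \ref{centred}.

\section{Concluding remarks}\label{conclu}

The visual distance was designed to pay attention to peaks. Theorem \ref{main}
shows that, to first order, its small balls depend on nothing else. It also makes
the distance tractable: for Brownian noise the constants are explicit, whereas
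the results quoted above for the supremum norm give only bounds.

The results have some limits. They are asymptotic, and the leading term exceeds
the neglected ones by at most a logarithmic factor, so they are not numerical
approximations for samples of ordinary size. The rates in Theorem \ref{minimax}
are faster than those for the supremum norm, but they refer to a smaller class of
regression functions. The labels in Theorem \ref{fail} depend on arbitrarily fine
details of the curves, and other rules, such as that of \citet{hksw}, remain
consistent for them. We do not know $\lambda(\alpha,d)$ outside the Brownian
case, nor the second term in the expansion of $\phi(X,\eps)$.

\section*{Appendix}

All measures are completed, so that the sets below, which involve quantifiers
over points of $T$, are measurable. We use repeatedly that
\begin{equation}\label{nec}
\Haus(x,y)\le\eps\quad\Longrightarrow\quad
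x(t)\le\max_{|s-t|\le\eps}y(s)+\eps\ \text{ for all }t,
\end{equation}
together with the same statement with $x$ and $y$ exchanged.

\proofof{Grids and Gaussian shifts}

Fix an integer $p\ge20d$. For small $\eps$ put
$$m=\lceil p/\eps\rceil,\qquad h=1/m,\qquad M=m^d,\qquad L=\log m.$$
Then $ph\le\eps\le(p+1)h$ and $L=\log(1/\eps)+O(1)$. Constants $C$ may depend on
$p$ and on the model, but not on $\eps$.

Divide $T$ into $M$ closed cubes of side $h$, called \textit{cells}. Their
diameter is at most $dh\le\eps/20$. Two cells \textit{touch} if they intersect;
in particular, a cell touches itself. A cell is \textit{inner} if it does not
meet $\partial T$. For $x\in\cE$ and a cell $z$ we write $x_z=\max_zx$.

Let $\psi_z$ and $\chi_z$ be translated and rescaled copies of two fixed smooth
functions with values in $[0,1]$. The function $\psi_z$ is supported in the
interior of $z$ and equals $1$ at its centre $c_z$. The function $\chi_z$, used
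only for inner cells, equals $1$ on $z$ and is supported in the concentric cube
of side $2h$. It therefore vanishes on the cells that do not touch $z$.

If $g=\sum(a_z\psi_z+b_z\chi_z)$, the bounded overlap of the supports shows that
the squared Sobolev norm of $g$ of integer order $j$ is at most
$Ch^{d-2j}\sum(a_z^2+b_z^2)$. Interpolation and (A1) give
\begin{equation}\label{energy}
\|g\|_\cH^2\le Ch^{-2\alpha}\sum_z(a_z^2+b_z^2).
\end{equation}

For $g\in\cH$, let $X^g$ be defined by (\ref{model}) with $G+g$ in place of $G$.
Let $I(g)$ be the Paley--Wiener integral of $g$, a centred Gaussian variable that
is linear in $g$ and has variance $\|g\|_\cH^2$. By the Cameron--Martin theorem
\citep{bog}, the law of $G+g$ has density $\exp\{I(g)-\|g\|_\cH^2/2\}$ with
respect to that of $G$. For measurable $F\subset\cE$, $\delta\in(0,1)$ and
$v\in\R$ it follows that
\begin{align}
\PP(X^g\in F)&\le\mu(F)^{1-\delta}\exp\{\|g\|_\cH^2/(2\delta)\},\label{cm1}\\
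\PP(X^g\in F,\ I(g)\le v)&\le\mu(F)\exp\{v+\|g\|_\cH^2/2\}.\label{cm2}
\end{align}
The first bound is H\"older's inequality. The second follows from the identity
$\mu(F)=\EE[\mathbb I_F(X^g)\exp\{-I(g)-\|g\|_\cH^2/2\}]$.

\begin{lema}\label{anti}
If $z_1,\dots,z_k$ are pairwise disjoint inner cells, the law of
$(X_{z_1},\dots,X_{z_k})$ is a mixture of product laws whose factors have
densities bounded by $Ch^{-\alpha}$.
\end{lema}

\begin{proof}
By (\ref{energy}), the map $a\mapsto ch^\alpha\sum a_j\chi_{z_j}$ is a
contraction from $\R^k$ into $\cH$ for a small constant $c>0$. Take its singular
value decomposition, and split the coordinate of $G$ along each singular
direction into two independent Gaussian parts. This shows that $G$ has the law of
$G'+ch^\alpha\sum\xi_j\chi_{z_j}$, where $G'$ is continuous and the $\xi_j$ are
independent standard normal variables, independent of $(S,G')$. Given $(S,G')$,
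the variable $X_{z_j}$ has the form $u_j+ch^\alpha\xi_j$ in the additive model,
and $\max\{u_j+ch^\alpha\xi_j,\ v_j-ch^\alpha\xi_j\}$ in the folded one.
\end{proof}

\proofof{Proof of Theorem \ref{main}: the first inequality}

Given $f,y\in\cE$, call an inner cell $z$ \textit{pinned} if
$|y_z-f_{z'}|\le\eps$ for some cell $z'$ at distance at most $\eps$ from $z$. Let
$K(f,y)$ be the largest number of pairwise disjoint pinned cells. Put
$r=2\eps+2dh$.

\begin{lema}\label{pin}
(a) For all $f\in\cE$ and $k\ge0$,
$$\mu\{y:K(f,y)\ge k\}\le\exp\{-(1-\alpha)kL+CM\}.$$

(b) Let $\Haus(f,y)\le\eps$, and let $t$ be more than $2\eps$ away from
$\partial T$. If $t$ is an $r$-peak of $f$, some pinned cell is at distance at
most $\eps$ from $t$. If $t$ is an $r$-peak of $y$, every cell containing $t$ is
pinned. Consequently,
$$K(f,y)\ge\max\{N_r(f),N_r(y)\}-C\eps^{1-d}.$$
\end{lema}

\begin{proof}
(a) We may assume that $k$ is an integer and $k\le M$. There are at most $C^M$
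ways to choose $k$ disjoint inner cells and a partner $z'$ for each. By Lemma
\ref{anti}, each choice has probability at most $(C\eps h^{-\alpha})^k$.

(b) Let $t$ be an $r$-peak of $f$ and let $z'$ contain $t$, so that
$f_{z'}=f(t)$. By (\ref{nec}) there is $s$ with $|s-t|\le\eps$ and
$y(s)\ge f(t)-\eps$. Let $z$ contain $s$. All points of $z$ are within $\eps+dh$
of $t$, so (\ref{nec}) also gives $y_z\le f(t)+\eps$. Both cells are inner and
$|y_z-f_{z'}|\le\eps$. Hence $z$ is pinned. If $t$ is an $r$-peak of $y$, the
same argument gives $|f_z-y_{z'}|\le\eps$, so that $z'$ is pinned.

In both cases the pinned cell lies in the ball of radius $r/2$ about $t$. Peaks
more than $r$ apart therefore give disjoint cells, and at most $C\eps^{1-d}$ of
them are within $2\eps$ of $\partial T$.
\end{proof}

Choose $p$ so large that $r\le(2+\theta)\eps$. Lemma \ref{pin} with $f=x$ gives,
for every $x\in\cE$,
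$$\phi(x,\eps)\ge(1-\alpha)N_{(2+\theta)\eps}(x)\log(1/\eps)-C\eps^{-d}.$$

\proofof{Proof of Theorem \ref{main}: the second inequality}

We attach to each outcome $(S,G)$ a code that records the heights of the peaks
finely and almost everything else coarsely. Two curves with the same code need
not be within distance $\eps$. We show, however, that a single shift of small
norm carries all of them into the ball around any one of them.

\runin{Step 1. Bad cells}

Put $\tau=h^\alpha/L$. Let $V_z$ be the closed Euclidean ball with centre $c_z$
and radius $3ph$. Call $z$ \textit{bad} if at least one of the following holds,
and \textit{good} otherwise:
\begin{itemize}
\item[1)] $V_z$ is not contained in $(0,1)^d$;
\item[2)] the oscillation of $X$ on $V_z\cap T$ exceeds $h^\alpha L^{1/4}$;
\item[3)] $|G|\le3^d\tau$ somewhere in $V_z\cap T$;
\item[4)] $V_z$ contains disjoint cells $z',z''$ with $|X_{z'}-X_{z''}|\le3\tau$.
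\end{itemize}

\begin{lema}\label{bad}
Almost surely, the number of bad cells is $o(M)$ as $m\to\infty$.
\end{lema}

\begin{proof}
Condition 1) concerns $O(m^{d-1})$ cells. If 2) holds, every $t\in z$ satisfies
$\sup_{|s-t|\le4ph}|X(s)-X(t)|>h^\alpha L^{1/4}/2$. By (A2), the measure of the
set of such $t$ tends to zero. By (A1), $G(t)$ has positive variance at interior
points, so the zero set of $G$ is almost surely a compact null set. The cells
satisfying 3) eventually lie in any given neighbourhood of it.

Finally, fix $\gamma>0$ and suppose that at least $\gamma M$ cells satisfy 4) but
not 1). Among them we can select $k=\lceil\gamma M/C\rceil$ whose balls $V_z$ are
disjoint. This gives $k$ nearly tied pairs, formed by $2k$ disjoint inner cells.
By Lemma \ref{anti} and a union bound, this has probability at most $C^M(C/L)^k$.
The bound is summable in $m$, and the Borel--Cantelli lemma applies.
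\end{proof}

\runin{Step 2. The shift}

Call two cells \textit{linked}, and write $z\sim z'$, if $|s-s'|\le(p-1)h$ for
all $s\in z$ and $s'\in z'$. Cells that touch are linked. Put
$u_z(x)=\max_{z'\sim z}x_{z'}$. From the definition of $\Haus$,
\begin{equation}\label{suff}
y_z\le u_z(x)+h\ \text{ and }\ x_z\le u_z(y)+h\ \text{ for all }z
\quad\Longrightarrow\quad\Haus(x,y)\le ph\le\eps.
\end{equation}

Let $\rho=(2p-7d)h$, and take $p$ so large that $\rho\ge(2-\theta)\eps$. Select
$N_\rho(X)$ $\rho$-peaks of $X$ at mutual distances greater than $\rho$. Define
four sets of cells:
\begin{itemize}
\item $\cB$ consists of the bad cells;
\item $\cQ$ consists of the cells linked to a bad cell, so that $\cB\subset\cQ$;
\item $\cP$ consists of one cell containing each selected peak (if several sets
can arise in this way, take the first in a fixed order);
\item $\cD$ consists of the cells that touch no cell of $\cP\cup\cQ$; they are
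all good.
\end{itemize}

We first lower the curve slightly, putting
$\tilde X=X-\tau\sum_{z\in\cD}\chi_z$. Then we raise a spike in each good cell
$z$. Let $a_z$ be the largest $a\in\{0,\tau,2\tau,\dots\}$ such that
$$\max_z\,(\tilde X+a\psi_z)\le u_z(X)-\tau,$$
and let $a_z=0$ if there is no such $a$. The function
$X^*=\tilde X+\sum_{z\notin\cB}a_z\psi_z$ has the following properties.
\begin{itemize}
\item[(P1)] If $z\in\cP\cup\cQ$, then $X^*_z\ge X_z$.
\item[(P2)] If $z$ is good, then $X^*_z\ge u_z(X)-2\tau$.
\item[(P3)] For every $z$, either $X^*_z\le u_z(X)-\tau$, or else $z\notin\cD$
and $X^*_z\le X_z$.
\end{itemize}
Indeed, (P1) holds because $\tilde X=X$ on these cells. (P2) holds because
increasing $a$ by $\tau$ increases the maximum by at most $\tau$. For (P3), note
that the first alternative fails only if no spike was added in $z$, and that
$a=0$ is admissible when $z\in\cD$.

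Since $0\le X-\tilde X\le3^d\tau$ and 2) fails for good cells, for large $m$ we
have $a_z\le u_z(X)-\tilde X(c_z)\le2h^\alpha L^{1/4}$. For good $z$, let $e_z=1$
in the additive model, and let $e_z$ be the sign of $G$ on $V_z$ in the folded
one. Put
$$g=\sum_{z\notin\cB}e_za_z\psi_z-\tau\sum_{z\in\cD}e_z\chi_z.$$
Wherever a term of this sum is non-zero we have $|G|>3^d\tau$, while
$X^*-X\ge-3^d\tau$. Hence $X^*=X^g$ in both models. By (\ref{energy}),
\begin{equation}\label{cheap}
\|g\|_\cH^2\le CML^{1/2}.
\end{equation}

\runin{Step 3. The code}

The \textit{code} of an outcome consists of:
\begin{itemize}
\item the sets $\cB$ and $\cP$ and the numbers $a_z$ and $e_z$, which together
determine $\cQ$, $\cD$ and $g$;
\item the coarse heights $\lfloor X_z/\tau\rfloor$ of all cells;
\item the fine heights $\lfloor X_z/h\rfloor$ of the cells that belong to $\cP$
or touch a cell of $\cQ$.
\end{itemize}

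\begin{lema}\label{same}
If two outcomes, with curves $x$ and $y$, have the same code, then
$\Haus(x,y^*)\le\eps$.
\end{lema}

\begin{proof}
We check the two inequalities in (\ref{suff}). The coarse heights agree, so
$|u_z(x)-u_z(y)|\le\tau$ for all $z$.

We first show that $y^*_z\le u_z(x)+h$. This is clear under the first alternative
of (P3). Under the second, $y^*_z\le y_z$ and $z$ touches a cell
$z'\in\cP\cup\cQ$. If $z'\in\cQ$, then $y_z\le x_z+h$. If $z'\in\cP$, then $z'$
contains a $\rho$-peak of $y$, and so $y_z\le y_{z'}\le x_{z'}+h$. In both cases
$y_z\le u_z(x)+h$.

We now show that $x_z\le u_z(y^*)+h$. If $z\in\cQ$, then
$x_z\le y_z+h\le y^*_z+h$ by (P1). So let $z\notin\cQ$. Choose $z'\sim z$ and
$z''\sim z'$ so that $w=x_{z''}$ is as large as possible; then $w\ge x_z$. The
cells $z$ and $z'$ are good, and (P2) gives
$$u_z(y^*)\ge y^*_{z'}\ge u_{z'}(y)-2\tau\ge w-3\tau.$$
This settles the case $w\ge x_z+3\tau$.

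Suppose that $w<x_z+3\tau$. Since $z''\subset V_z$ and 4) fails for $z$, the cell
$z''$ touches $z$. Take $t\in z''$ with $x(t)=w$. We claim that $t$ is a
$\rho$-peak of $x$. Indeed, let $s\in T$ satisfy $|s-t|\le\rho$, and let
$s_0\in z\cap z''$. Then $|s-s_0|\le(2p-6d)h$. A cell containing the midpoint of
$s$ and $s_0$ is linked both to $z$ and to any cell containing $s$, because
$(p-3d)h+2dh\le(p-1)h$. Hence $x(s)\le w$, which proves the claim.

The selected family of peaks is maximal, so one of its members is within $\rho$
of $t$. That peak also has height $w$. Its cell $z_0\in\cP$ lies in $V_z$ and has
$x_{z_0}=w$. Using once more that 4) fails, we see that $z_0$ touches $z$. By
(P1),
$$x_z\le x_{z_0}\le y_{z_0}+h\le y^*_{z_0}+h\le u_z(y^*)+h.$$
This completes the proof.
\end{proof}

\runin{Step 4. Counting codes}

Consider the outcomes with $\sup|X|\le L$, $\#\cP=k$ and $\#\cB=j$. We claim
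that, for large $m$, they have at most $e^{\Lambda(k,j)}$ different codes, where
$$\Lambda(k,j)=(1-\alpha)kL+CjL+CM\log L.$$
The sets $\cB$, $\cP$ and the numbers $a_z$, $e_z$ allow at most $(CL^{5/4})^M$
choices. List the cells so that each touches its predecessor, starting at a
corner cell, which is bad. The coarse height of a bad cell has at most $e^{CL}$
possible values. Given that of its predecessor, the coarse height of a good cell
has at most $CL^{5/4}$. At most $Cj$ cells touch $\cQ$, and each of their fine
heights has at most $e^{CL}$ values. Finally, given its coarse height, the fine
height of a cell of $\cP$ has at most $\tau/h+2\le e^{(1-\alpha)L}$ values. This
proves the claim.

Call a code \textit{rare} if it occurs with probability less than
$\exp\{-\Lambda(\#\cP,\#\cB)-M\}$. The probability that $\sup|X|\le L$ and the
code is rare is at most $(M+1)^2e^{-M}$, which is summable in $m$. Since $X$ is
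bounded, almost every outcome has a code that is not rare for all large $m$.

Fix such an outcome, satisfying also the conclusion of Lemma \ref{bad}. Let $x$
be its curve and $g$ its shift. By Lemma \ref{same}, $X^g\in B(x,\eps)$ for every
outcome with the same code. Hence, by (\ref{cm1}) with $\delta=L^{-1/4}$ and by
(\ref{cheap}),
$$\exp\{-\Lambda(\#\cP,\#\cB)-M\}\le\PP\big(X^g\in B(x,\eps)\big)
\le\mu\big(B(x,\eps)\big)^{1-\delta}\exp\{CML^{3/4}\}.$$
Here $\#\cP=N_\rho(x)\le N_{(2-\theta)\eps}(x)$ and $\#\cB=o(M)$. Therefore
$$\phi(x,\eps)\le(1-\alpha)N_{(2-\theta)\eps}(x)\,L+o(ML).$$
Taking a sequence of values of $\theta$ decreasing to zero finishes the proof of
Theorem \ref{main}. \qed

\proofof{Proof of Theorem \ref{exact}}

Let $\mathcal U$ be the space of bounded USC functions on $\{|u|\le3\}$ with the
supremum distance, and let $\nu_c$ be the law of $cW$ in $\mathcal U$. Write
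$x^{t,\eps}(u)=\eps^{-\alpha}(x(t+\eps u)-x(t))$ whenever this is defined.

\begin{lema}\label{zoom}
Under (A3), almost surely, for every open set $O\subset\mathcal U$,
$$\liminf_{\eps\to0}\big|\{t:X^{t,\eps}\in O\}\big|\ge\int_T\nu_{\sigma(t)}(O)\,dt,$$
where $|\cdot|$ denotes inner Lebesgue measure.
\end{lema}

\begin{proof}
For $|v|\le4\eps$, the covariance of $W(s+v)-W(s)$ and $W(t+v)-W(t)$ equals
$$\tfrac12\big(|s-t+v|^{2\alpha}+|s-t-v|^{2\alpha}-2|s-t|^{2\alpha}\big).$$
Its absolute value is always at most $C\eps^{2\alpha}$. By Taylor's formula it is
at most $C\eps^{1+\alpha}$ when $|s-t|\ge8\sqrt\eps$. The integral of this
absolute value over $T^2$ is thus at most $C\eps^{2\alpha+2\gamma}$ for some
$\gamma>0$.

Let $g$ be in the unit ball of the Cameron--Martin space of $W$. A continuous
linear functional of $g$ is bounded by the standard deviation of the same
functional of $W$. Hence $|g(s)-g(t)|\le|s-t|^\alpha$ and
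$\int_T|g(t+v)-g(t)|\,dt\le C\eps^{\alpha+\gamma}$. Using a $\delta$-net of
$\{|u|\le4\}$ with $\delta=\eps^{\gamma/(d+\alpha)}$, we obtain, for some
$\gamma'>0$,
$$\int_T\sup_{|u|\le4}|g^{t,\eps}(u)|\,dt\le
\delta^\alpha+C\delta^{-d}\eps^\gamma\le C\eps^{\gamma'}.$$

Let $Q\subset T$ be a dyadic cube, and let $\Psi$ be a bounded $1$-Lipschitz
functional on the continuous functions on $\{|u|\le4\}$. The variable
$\int_Q\Psi(W^{t,\eps})\,dt$ has mean $|Q|\,\EE\Psi(W)$, and it is
$\ell$-Lipschitz along the Cameron--Martin space with $\ell=C\eps^{\gamma'}$. By
Gaussian concentration \citep{bog}, it deviates from its mean by more than $a$
with probability at most $2\exp\{-a^2/(2\ell^2)\}$. So it converges almost surely
along $\eps=1/j$.

Apply this to all $Q$ and to a countable convergence-determining family of
functionals $\Psi$, and fix an outcome outside the exceptional null set. If $U$
is uniform on any dyadic cube, then $W^{U,1/j}$ converges in law to a fractional
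Brownian field. On $\{|u|\le3\}$ the same holds for $W^{U,\eps}$ as $\eps\to0$,
because $W^{t,a/j}(u)=a^{-\alpha}W^{t,1/j}(au)$ and we may take $a\to1$.

Now let $U$ be uniform on $T$. Approximating $\sigma$ in measure by dyadic step
functions, we see that the law of $\sigma(U)W^{U,\eps}$ converges to
$\int_T\nu_{\sigma(t)}\,dt$. By (A3), the supremum distance between
$\sigma(U)W^{U,\eps}$ and $X^{U,\eps}$ tends to zero for almost every value of
$U$. It remains to apply the portmanteau theorem to the open sets
$\{f:\operatorname{dist}(f,O^c)>1/i\}$ and let $i\to\infty$.
\end{proof}

(a) By Lemma \ref{anti}, almost surely no two disjoint inner cells of any one
grid have the same maximum. So distinct interior local maxima of $X$ have
distinct heights. The same applies to $W$ on every cube. The $r$-peaks of $W$
thus form a stationary point process whose points are more than $r$ apart. By
scaling, its intensity is $\lambda r^{-d}<\infty$. This is continuous in $r$, so
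almost surely every $1$-peak of $W$ is a $(1+\delta)$-peak for some $\delta>0$.
The support of $\nu_1$ consists of all continuous functions vanishing at $0$,
since the Cameron--Martin space contains the smooth ones. Hence $\lambda>0$.

Let $F\subset\mathcal U$ be the set of functions with a $1$-peak in
$\{|u|\le1/4\}$, and let $v$ be the volume of this ball. There is at most one
such peak of $W$, and $-W$ has the law of $W$. So $\nu_c(F)=\lambda v$ for all
$c\ne0$.

Almost surely $W$ is not on the boundary of $F$. Indeed, if $W\notin F$, the
continuous function $u\mapsto\max_{|u'-u|\le1}W(u')-W(u)$ has a positive minimum
on $\{|u|\le1/4\}$, and so no function near $W$ lies in $F$. If $W\in F$, then
almost surely its peak $u_0$ is the unique maximizer on a ball of radius
$1+\delta$ about $u_0$, for some $\delta>0$ with $|u_0|+\delta\le1/4$. Any
$f\in\mathcal U$ close enough to $W$ attains its maximum over that ball within
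$\delta$ of $u_0$, and so lies in $F$.

Lemma \ref{zoom}, applied to the interiors of $F$ and of its complement, now
gives $|\{t:X^{t,\eps}\in F\}|\to\lambda v$. Outside a boundary strip of width
$O(\eps)$, this set is the disjoint union of the balls of radius $\eps/4$ about
the $\eps$-peaks of $X$. Its measure is therefore $v\eps^dN_\eps(X)+O(\eps)$.
Thus $\eps^dN_\eps(X)\to\lambda$, and Theorem \ref{main} gives the rest of (a).

(b) By (a) and (\ref{const}), for $\mu$-almost every $x$ and every $c>0$,
\begin{equation}\label{power}
\mu\big(B(x,cr_n)\big)=n^{-c^{-d}+o(1)}.
\end{equation}
If $c>1$, the expected number of sample curves in this ball exceeds a positive
power of $n$. Chernoff's bound then gives
$\PP(R_{n,k_n}(x)>cr_n)\le\exp(-n^\gamma)$ for some $\gamma>0$ and all large $n$.
If $c<1$, a union bound gives $\PP(R_{n,1}(x)\le cr_n)\le n^{-\gamma}$. The first
bound is summable, and the second is summable along $n=2^j$. Since $R_{n,1}(x)$
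is monotone in $n$ and $r_{2n}/r_n\to1$, part (b) follows.

(c) Let $\eps=cr_n$, choose $\theta>0$ with $(1-\theta)c^{-d}>1$, and put
$k=(1-\theta)\lambda(2\eps)^{-d}$. If $p$ is large, then by (a) we have
$N_r(X)-C\eps^{1-d}\ge k$ with probability tending to one. On this event,
$\Haus(X,f_i)\le\eps$ implies $K(f_i,X)\ge k$, by Lemma \ref{pin}(b). Hence,
uniformly in $f_1,\dots,f_n$,
$$\PP\Big(\min_i\Haus(X,f_i)\le\eps\Big)\le o(1)+ne^{-(1-\alpha)kL+CM}
=o(1)+n^{1-(1-\theta)c^{-d}+o(1)}\to0.$$
This also gives the lower bound for the quantization error.

For the upper bound let $c>1$. By (b) and Fubini's theorem, there are
$\lfloor n/2\rfloor$ functions whose balls of radius $cr_n$ cover a set of
probability tending to one. Add to them all USC step functions on a grid of mesh
$h\sim C_0r_n$ with values in $h\mathbb Z\cap[-1-\log n,1+\log n]$. Their number
is at most $\exp\{Ch^{-d}\log\log n\}$, which is less than $n/2$ if $C_0$ is
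large. Rounding the cell maxima shows that every $x$ with $\sup|x|\le\log n$ is
within $(d+1)h$ of one of them. For the remaining $x$ we use the zero function.
The $q$-th moment of the error is then at most
$$(cr_n)^q+o(1)\,h^q+(\log n)^{-q}\,\EE\sup|X|^{2q}=(c^q+o(1))\,r_n^q.$$
Letting $c\downarrow1$ completes the proof. \qed

\proofof{Proof of Proposition \ref{centred}}

Let $\Haus(0,y)\le\eps$. Every point is an $r$-peak of the zero function. By
Lemma \ref{pin}(b), every point more than $2\eps$ away from $\partial T$ is within
$\eps$ of a pinned cell. It is therefore within $\eps+2dh$ of the centre of a
cell from a maximal disjoint family of pinned cells. Thus
$K(0,y)\ge\mathcal N(\eps+2dh)-C\eps^{1-d}$, and Lemma \ref{pin}(a) gives
$$\phi(0,\eps)\ge(1-\alpha)\,\mathcal N(\eps+2dh)\,L-CM.$$

For the converse we use Talagrand's lower bound \citep[see][Section 3]{ls}. Under
our assumption on the increments, it states that
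$\PP(\sup|G|\le v)\ge\exp\{-Cv^{-d/\alpha}\}$ for $0<v\le1$. So the event
$E=\{\sup|G|\le h^\alpha\}$ has probability at least $e^{-CM}$.

Take an optimal covering of $T$ by $k=\mathcal N(\eps-2dh)$ balls centred in $T$,
and a cell containing each centre. On $E$ we have
$-3h^\alpha\le G-2h^\alpha\le-h^\alpha$. In each chosen cell, let $a_z$ be the
largest multiple of $h$ with $\max_z(G-2h^\alpha+a_z\psi_z)\le0$. Then
$0\le a_z\le3h^\alpha$. Put $g=-2h^\alpha+\sum a_z\psi_z$. The function $G+g$ is
non-positive, and its maximum on each chosen cell is at least $-h$. Hence
$\Haus(0,G+g)\le\eps$.

There are at most $(4h^{\alpha-1})^k$ possible shifts $g$, and each has
$\|g\|_\cH^2\le CM$. One of them therefore satisfies
$\PP(X^g\in B(0,\eps))\ge\exp\{-(1-\alpha)kL-CM\}$. By (\ref{cm1}) with
$\delta=L^{-1/2}$,
$$\phi(0,\eps)\le(1-\alpha)\,\mathcal N(\eps-2dh)\,L+o(ML).$$
Let $\eps\to0$ and then $p\to\infty$. \qed

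\proofof{Proof of Theorem \ref{minimax}}

Fix $x$ satisfying (\ref{power}). For $c>1$ and $\eta\in\mathcal L(b,\beta)$,
conditioning on the curves gives
$$\EE|\eta_{n,k}(x)-\eta(x)|\le k^{-1/2}+b(cr_n)^\beta+\PP(R_{n,k}(x)>cr_n).$$
The first term is at most $1/\log n=o(r_n^\beta)$. The last is at most
$\exp(-n^\gamma)$, as in the proof of Theorem \ref{exact}(b).

For $c<1$ and large $n$, the two functions
$$\eta_\pm(y)=\tfrac12\pm b\big((cr_n)^\beta-\Haus(x,y)^\beta\big)_+$$
belong to $\mathcal L(b,\beta)$. The corresponding samples can be coupled so that
they agree unless some $X_i$ falls in $B(x,cr_n)$. By (\ref{power}), this has
probability $o(1)$. Since $\eta_+(x)-\eta_-(x)=2b(cr_n)^\beta$, every estimator
has risk at least $(1-o(1))\,b(cr_n)^\beta$ under one of the two. Let $c\to1$ in
both bounds. \qed

\proofof{Proof of Theorem \ref{fail}}

We use the grid with $p=20d$, except when applying Lemma \ref{pin}. We consider
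only points $t$ that are more than $4\eps$ away from $\partial T$.

\runin{Step 1. Sheltered peaks}

Call a $2.1\eps$-peak $t$ of $x$ \textit{sheltered} if $x\ge x(t)+\eps^\alpha$ on
the sphere of radius $2.5\eps$ about $t$. Let $f_0$ be the radial function that
equals $0$ at the origin, $-2$ for $0.1\le|u|\le2.2$ and $2$ for $|u|\ge2.4$, and
is linear in $|u|$ in between. If $x^{s,\eps}$ is at supremum distance less than
$1/2$ from $f_0$, then $x$ has a sheltered peak within $0.1\eps$ of $s$. This
neighbourhood of $f_0$ has positive $\nu_c$-measure for every $c\ne0$.

By Lemma \ref{zoom}, for $\mu$-almost every $x$ there is therefore $c_x>0$ with
the following property. For all small $\eps$, there is a set $\cT$ of at least
$2c_x\eps^{-d}$ sheltered peaks of $x$ at mutual distances greater than $10\eps$.

\runin{Step 2. A set of typical outcomes}

For an outcome $(S,G)$, call a point $t$ \textit{$b$-tame} if the following hold
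on the ball of radius $2\eps$ about $t$: the oscillation of $X$ is at most
$b\eps^\alpha$; $G$ has no zero; and $|I(\eps^\alpha\psi_z)|\le b$ for each cell
$z$ in the ball. Let $\eps^{-d}D_b(\eps)$ be the largest number of points, at
mutual distances greater than $10\eps$, that are not $b$-tame. We claim that
\begin{equation}\label{tame}
\lim_{b\to\infty}\limsup_{\eps\to0}D_b(\eps)=0\quad\text{almost surely.}
\end{equation}
If the first condition fails at $t$, then $\sup|X^{s,\eps}|>b/2$ for all $s$
within $\eps$ of $t$. Such points are controlled by Lemma \ref{zoom} with
$O=\{f:\sup|f|<b/2\}$. The second condition fails at $o(\eps^{-d})$ separated
points, because the zero set of $G$ is compact and null. For the third,
(\ref{energy}) shows that the covariance matrix of $(I(h^\alpha\psi_z))_z$ has
norm at most $C$. So $\sum_zI(h^\alpha\psi_z)^2$ is stochastically dominated by
$C$ times a chi-square variable with $M$ degrees of freedom. Almost surely it is
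at most $2CM$ for all large $m$, and then at most $CM/b^2$ cells violate the
condition. This proves (\ref{tame}).

Since $D_b$ is non-increasing in $b$, (\ref{tame}) and Theorem \ref{exact}(a)
give
$$\sup_{\eps\le1/b}\big(D_b(\eps)+|\eps^dN_\eps(X)-\lambda|\big)\to0
\quad\text{almost surely, as }b\to\infty.$$
By Egorov's theorem the convergence is uniform on an event $\Omega_0$ with
$\PP(\Omega_0)>1-\theta/4$.

Fix $x$ for which Step 1 and Theorem \ref{exact}(a) hold, and write
$B=B(x,\eps)$. We shall prove that
\begin{equation}\label{goal}
\PP(\Omega_0,\ X\in B)=o(\mu(B)).
\end{equation}
The \textit{ring} of $t\in\cT$ is the set of cells that meet the sphere of radius
$1.8\eps$ about $t$. Say that $y$ \textit{masks} $t$ if $y_z>x(t)+\eps$ for every
cell $z$ of the ring. Let $J(y)$ be the number of points of $\cT$ masked by $y$.
Fix $\gamma>0$.

\runin{Step 3. Curves that mask many peaks}

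Suppose that $y\in B$ masks $t$. By (\ref{nec}), $y\le x(t)+\eps$ on the closed
ball of radius $1.1\eps$ about $t$. Each point of that ball is within $1.85\eps$
of all points of some cell of the ring. So the ball contains no $2\eps$-peak of
$y$.

Apply Lemma \ref{pin}(b) with a large value of $p$, noting that
$2\eps\le r\le2.1\eps$. The peak $t$ of $x$ yields a pinned cell contained in the
ball of radius $1.05\eps$ about $t$. This cell is disjoint from all cells that
contain an $r$-peak of $y$. Therefore
$$K(x,y)\ge N_r(y)+J(y)-C\eps^{1-d}.$$
If $p$ is large and $\eps$ is small, then on the event
$\Omega_0\cap\{X\in B,\ J(X)\ge\gamma\eps^{-d}\}$ we get
$K(x,X)\ge(\lambda2^{-d}+\gamma/2)\eps^{-d}$. By Lemma \ref{pin}(a), this event
has probability at most
$$\exp\big\{-\big(\kappa+(1-\alpha)\gamma/2+o(1)\big)\eps^{-d}\log(1/\eps)\big\}.$$
By Theorem \ref{exact}(a), this is $o(\mu(B))$.

\runin{Step 4. Curves that mask few peaks}

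Let $E=\Omega_0\cap\{X\in B,\ J(X)<\gamma\eps^{-d}\}$. Choose $b$, depending on
$x$ but not on $\gamma$, so that on $\Omega_0$ at least $c_x\eps^{-d}$ points of
$\cT$ are $b$-tame for all small $\eps$. Constants may now depend on $b$.

Take an outcome in $E$ and a $b$-tame point $t\in\cT$. For each cell $z$ of the
ring of $t$, let $a_z$ be the least non-negative multiple of $\eps^\alpha/2$ such
that $\max_z(X+a_z\psi_z)>x(t)+\eps$. By (\ref{nec}) and tameness,
$X(c_z)\ge x(t)-\eps-b\eps^\alpha$. So $a_z\le(b+1)\eps^\alpha$ for small $\eps$.

Since $G$ has constant sign near $t$, we have $X+\sum a_z\psi_z=X^g$ with
$g=\pm\sum a_z\psi_z$. The ring has boundedly many cells. Hence $g$ belongs to a
deterministic list of at most $C$ functions, each with $\|g\|_\cH\le C$. By
tameness, $|I(g)|\le C$.

The curve $X^g$ still belongs to $B$. Indeed, $X^g\ge X$, so the hypograph of $x$
remains within $\eps$ of that of $X^g$. Wherever $X^g>X$, minimality of $a_z$
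gives $X^g\le x(t)+\eps+\eps^\alpha/2\le x(t)+\eps^\alpha$. These points are
within $0.75\eps$ of the sphere on which $x\ge x(t)+\eps^\alpha$, so the added
part of the hypograph is within $\eps$ of that of $x$.

Moreover, $X^g$ masks $t$ and $J(X^g)\le J(X)+1$. Applying (\ref{cm2}) to each
function in the list, we obtain
$$\PP(E,\ t\text{ is $b$-tame})\le
C\mu\{y\in B:\ y\text{ masks }t,\ J(y)\le\gamma\eps^{-d}+1\}.$$
Summing over $t\in\cT$ gives
$c_x\eps^{-d}\,\PP(E)\le C(\gamma\eps^{-d}+1)\,\mu(B)$. Together with Step 3,
this shows that
$$\limsup_{\eps\to0}\frac{\PP(\Omega_0,\ X\in B)}{\mu(B)}\le\frac{C\gamma}{c_x}.$$
Since $C$ does not depend on $\gamma$, (\ref{goal}) follows.

\runin{Step 5. The set $A$ and the classifier}

Let $A'=\{y:\PP(\Omega_0\mid X=y)\ge1/2\}$. Then $\mu(A')\ge1-\theta/2$ and
$\mu(A'\cap B)\le2\PP(\Omega_0,\ X\in B)$. Since $\cE$ is $\sigma$-compact, $A'$
contains a compact set $A$ with $\mu(A)>1-\theta$. By (\ref{goal}), $A$ satisfies
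(\ref{dens}).

Fix $x$ as above. Then $x$ lies in the support of $\mu$ and is not an atom. An
open ball is an increasing union of closed ones, so (\ref{dens}) also holds for
open balls. Break distance ties by independent uniform variables, and condition
on the distance $R$ and the tie-breaking variable $\zeta$ of the $(k+1)$-th
neighbour. The first $k$ neighbours, taken in random order, are then independent.
Their common law is proportional to
$(1-\zeta)\,\mu|_{\mathring B(x,R)}+\zeta\,\mu|_{B(x,R)}$, where $\mathring B$
denotes the open ball.

Since $k/n\to0$, we have $R\to0$ in probability. Hence
$\EE\,\eta_{n,k}(x)\to0$, and so $\PP(g_n(x)=1)\to0$. By dominated convergence,
$\PP(g_n(X)\ne Y)\to\PP(Y=1)=\mu(A)$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Bogachev(1998)]{bog}
Bogachev, V. I. (1998). \textit{Gaussian Measures}. American Mathematical Society.

\bibitem[C\'erou and Guyader(2006)]{cg}
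C\'erou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite
dimension. \textit{ESAIM Probab. Stat.} 10, 340--355.

\bibitem[Cholaquidis et al.(2014)]{ccf}
Cholaquidis, A., Cuevas, A. and Fraiman, R. (2014). On visual distances for
spectrum-type functional data. arXiv:1411.2681.

\bibitem[Cuevas and Fraiman(1998)]{cf}
Cuevas, A. and Fraiman, R. (1998). On visual distances in density estimation: the
Hausdorff choice. \textit{Statist. Probab. Lett.} 40, 333--341.

\bibitem[Dereich and Lifshits(2005)]{dl}
Dereich, S. and Lifshits, M. A. (2005). Probabilities of randomly centered small
balls and quantization in Banach spaces. \textit{Ann. Probab.} 33, 1397--1421.

\bibitem[Dereich and Scheutzow(2006)]{ds}
Dereich, S. and Scheutzow, M. (2006). High-resolution quantization and entropy
coding for fractional Brownian motion. \textit{Electron. J. Probab.} 11, 700--722.

\bibitem[Ferraty and Vieu(2006)]{fv}
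Ferraty, F. and Vieu, P. (2006). \textit{Nonparametric Functional Data Analysis}.
Springer.

\bibitem[Hanneke et al.(2021)]{hksw}
Hanneke, S., Kontorovich, A., Sabato, S. and Weiss, R. (2021). Universal Bayes
consistency in metric spaces. \textit{Ann. Statist.} 49, 2129--2150.

\bibitem[He and Yuan(2026)]{hy}
He, X. and Yuan, F. (2026). Sharp functional quantization and empirical
Wasserstein rates for It\^o processes. arXiv:2608.07879.

\bibitem[Kershner(1939)]{ker}
Kershner, R. (1939). The number of circles covering a set.
\textit{Amer. J. Math.} 61, 665--671.

\bibitem[Leuridan(2010)]{leu}
Leuridan, C. (2010). Un processus ponctuel associ\'e aux maxima locaux du
mouvement brownien. \textit{Probab. Theory Related Fields} 148, 457--477.

\bibitem[Li and Shao(2001)]{ls}
Li, W. V. and Shao, Q.-M. (2001). Gaussian processes: inequalities, small ball
probabilities and applications. In \textit{Handbook of Statistics} 19, 533--597.
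North-Holland.

\bibitem[Luschgy and Pag\`es(2004)]{lp}
Luschgy, H. and Pag\`es, G. (2004). Sharp asymptotics of the functional
quantization problem for Gaussian processes. \textit{Ann. Probab.} 32,
1574--1599.

\bibitem[Mas(2012)]{mas}
Mas, A. (2012). Lower bound in regression for functional data by representation
of small ball probabilities. \textit{Electron. J. Stat.} 6, 1745--1778.

\bibitem[Penkov and Sendov(1964)]{ps}
Penkov, B. and Sendov, B. (1964). Entropy of the set of continuous functions in
several variables. \textit{C. R. Acad. Bulgare Sci.} 17, 335--337.

\bibitem[Pestov(2025)]{pes}
Pestov, V. G. (2025). Universal consistency of the $k$-NN rule in metric spaces
and Nagata dimension. III. arXiv:2512.17058.

\bibitem[Pitman and Tang(2018)]{pt}
Pitman, J. and Tang, W. (2018). The argmin process of random walks, Brownian
motion and L\'evy processes. \textit{Electron. J. Probab.} 23, no. 60.

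\bibitem[Preiss(1981)]{pre}
Preiss, D. (1981). Gaussian measures and the density theorem.
\textit{Comment. Math. Univ. Carolin.} 22, 181--193.

\bibitem[Radovanovi\'c et al.(2010)]{rni}
Radovanovi\'c, M., Nanopoulos, A. and Ivanovi\'c, M. (2010). Hubs in space:
popular nearest neighbors in high-dimensional data.
\textit{J. Mach. Learn. Res.} 11, 2487--2531.

\bibitem[Sendov(1990)]{sen}
Sendov, B. (1990). \textit{Hausdorff Approximations}. Kluwer.

\end{thebibliography}

\end{document}
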